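# OBSTACLE PROBLEMS WITH COHESION: A POWER LAW FOR THE NUMBER OF DISCRETE SOLUTIONS NEAR A GENERIC STABLE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite element equations for a membrane attracted to an obstacle by a Heaviside cohesion force are studied on uniform, dyadically refined meshes in a convex planar domain. The obstacle carries an arbitrarily small, mesh-independent Gaussian perturbation of finite smoothness. Almost surely, each strictly stable solution of the continuous problem with a regular interior cohesive front splits into $h^{-\beta\ln 2+o(1)}$ discrete solutions. The constant $\beta>0$ is an explicit integral over the front, and it can be arbitrarily large even when the continuous solution is unique. These discrete solutions form a set of diameter of order $h^2\ln(1/h)$. If the least solution satisfies the same hypotheses, the threshold below which regularization leaves the active set solution unchanged is of order $h^2$ and has an exponential limit law.

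**Key words.** obstacle problem with cohesion, hemivariational inequality, spurious solutions, primal-dual active set algorithm, lattice points near curves

**AMS subject classifications.** 49J40, 65N30, 35R35, 60G60

## 1. Introduction

This paper concerns the finite element approximation of the complementarity problem

$$
\text{(GCP)}\qquad \min\big(u-\psi,\ -\Delta u-f+\kappa\,\mathcal H(\delta-u+\psi)\big)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
$$

where $\mathcal H=1_{[0,\infty)}$. Hintermüller, Kovtunenko, and Kunisch [6] proposed it for a membrane that is pulled toward an obstacle $\psi$ by a force $\kappa=\gamma/\delta>0$ wherever the gap is at most $\delta$. They proved that a primal-dual active set (PDAS) method terminates at a solution of the discretized problem, and they gave data for which (GCP) has two solutions. We ask: *how many solutions does the discretized problem have when (GCP) has only one?*

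The answer depends on the cohesive front $\Gamma=\{u-\psi=\delta\}$. Let $\Omega\subset\mathbb R^2$ be convex, let $u$ be strictly stable, and let $\Gamma$ be a regular interior level curve. For almost every obstacle, in the sense of section 4, we prove that the number of discrete solutions near $u$ on the uniform mesh of size $h=2^{-j}$ is

$$
\text{(PL)}\qquad h^{-\beta\ln2+o(1)},\qquad \beta=\frac{\kappa}{2\pi}\int_\Gamma\frac{ds}{|\nabla(u-\psi)|}.
$$

The proof also explains a computation in [6, section 5.3]. There the regularized and unregularized discrete solutions coincide once the regularization parameter falls below a threshold $\varepsilon^\star(h)$, whose observed order lies between $h^2$ and $h^3$. When the least solution satisfies our hypotheses, we show that the order is $h^2$ and find the limit distribution.

The mechanism behind (PL) is as follows. Switching off the cohesion at one node lifts that node by about $\frac{\kappa}{2\pi}h^2\ln(1/h)$. A node this close to the threshold is therefore in equilibrium in both states, and an area count suggests that there are $\beta\ln(1/h)$ such nodes. There are two difficulties. The strip containing these nodes is much thinner than the mesh, and its position depends on the states of the nodes. Moreover, their combined interaction is as large as the effect of a node on itself.

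For smooth nonlinearities, a nonsingular solution has exactly one discrete counterpart [2]. Error estimates for hemivariational inequalities usually rest on relaxed monotonicity and a smallness condition [5], and the downward jump in (GCP) violates the former. Multiple discrete solutions of a hemivariational inequality are reported in [1]. All equilibria of a one-dimensional chain with breakable links are determined in [9]. Metastable states have been counted by methods of statistical physics in random field models [4] and in networks of bistable units [15]. The mesh dependence of PDAS iteration counts is analyzed in [13]. We know of no earlier asymptotic count of discrete solutions for a front that is a curve.

Sinai [14] and Major [10] proved Poisson laws for lattice points near random curves that are prescribed independently of the lattice. Here the curve is an unknown of a discontinuous system posed on the lattice. Our Lemma 4 is modeled on the Wegner and Minami estimates for random operators [17], [11]. Section 4.3 reveals random thresholds only as they are reached, a standard device for threshold models [7].

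Section 2 states the continuous and discrete problems, and section 3 localizes them near a stable solution. Section 4 determines how the nodes near the discrete front are distributed. The solutions are counted in section 5. Section 6 treats the regularization threshold and an example.

## 2. The continuous and the discrete problem

Let $\Omega\subset\mathbb R^2$ be bounded and convex, let $f\in C(\bar\Omega)$, and let $\psi\in C^2(\bar\Omega)$ be negative on $\partial\Omega$. For any displacement $u$ we write $w=u-\psi-\delta$, carrying over indices and primes.

A *relaxed solution* is a function $u\in H^1_0(\Omega)$ that solves the classical obstacle problem

$$
\min\big(u-\psi,\,-\Delta u-f+\kappa(1-b)\big)=0 \tag{1}
$$

for some $b$ with $1_{\{w>0\}}\le b\le1_{\{w\ge0\}}$. It solves (GCP) if $b=1_{\{w>0\}}$. Since $\Delta u$ is bounded, $u\in C(\bar\Omega)\cap C^1(\Omega)$. The solution of (1) increases with $b$. Monotone iteration from $b=0$ and from $b=1$ therefore yields a least and a greatest relaxed solution.

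We call a solution *nondegenerate* if the following two conditions hold.

**(N1)** We have $\psi+\delta<0$ on $\partial\Omega$, the set $\Gamma=\{w=0\}$ is nonempty, and $\nabla w\ne0$ on $\Gamma$. We then define the *front measure* $d\rho=ds/|\nabla w|$ on $\Gamma$ and put $\beta=\kappa\rho(\Gamma)/2\pi$.

**(N2)** We have $\int_\Omega|\nabla v|^2dx>\kappa\int v^2d\rho$ for every nonzero $v\in H_0^1(\Omega)$ that vanishes a.e. on
$$O=\operatorname{int}\{u=\psi\}\cap\{\kappa-f-\Delta\psi>0\}.$$

Condition (N2) is positivity of the second variation; compare [12].

We use linear elements on the grid $h\mathbb Z^2$, with all squares cut by parallel diagonals. The *star* of a node is the union of its six triangles. Let $\Omega_h$ be the set of nodes whose star lies in $\bar\Omega$. Displacements vanish at the other nodes. The stiffness matrix is $-h^2\Delta_h$, where $\Delta_h$ is the five-point Laplacian. The load vector is $h^2f_h$, where $\max|f_h-f|\to0$.

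For a set $S$ of *released* nodes, define $b_S$ by one of two rules.

**(T)** $b_S(x)$ is the fraction of the triangles at $x$ that have a vertex in $S$. We call such triangles released. This is the rule [6, (44)].

**(M)** $b_S=h^{-2}\mathcal M1_S$, where $\mathcal M$ is the consistent or lumped mass matrix. This corresponds to [6, (54)].

Let $u^S=u^S[\psi]$ solve

$$
\min\big(u-\psi,\,-\Delta_hu-f_h+\kappa(1-b_S)\big)=0\quad\text{in }\Omega_h. \tag{2}
$$

It increases with $S$ and is 1-Lipschitz in $\psi$ for the maximum norm. The *discrete solutions* are the functions $u^S$ for which $S$ is a fixed point of the increasing map $\Theta(S)=\{w^S>0\}$.

Throughout, $L=\ln(1/h)$, $h$ is small, constants do not depend on $h$, and $D_r$ is an arbitrary disc of radius $r$.

The potential kernel of the simple random walk on $\mathbb Z^2$ equals $\frac2\pi\ln|x|+c+O(|x|^{-2})$ [8, Theorem 4.4.4]. Rescaling gives a function $g_h$ with $-\Delta_hg_h=h^{-2}1_{\{0\}}$ and, for $i=1,2$,

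$$
g_h(0)=\frac{L}{2\pi}+O(1),\qquad g_h(x)=-\frac{\ln|x|}{2\pi}+O\Big(\frac{h^2}{|x|^2}\Big),\qquad |\nabla_h^ig_h(x)|\le\frac{C}{(|x|+h)^i}. \tag{3}
$$

**Lemma 1.** *Let $\psi$ range over a bounded subset of $C^2(\bar\Omega)$ with $\psi\le-c<0$ on $\partial\Omega$. On compact subsets of $\Omega$, uniformly in $S$, the quotients $\nabla_hu^S$ are bounded and equicontinuous, and $|\nabla_h^2u^S|\le CL$.*

*If $h\to0$, $\psi_h\to\psi$ in $C^2$, and $b_{S_h}\rightharpoonup b$ weakly, then $u^{S_h}[\psi_h]$ converges uniformly to the solution of (1), and its first difference quotients converge locally uniformly. In particular, limits of discrete solutions are relaxed solutions.*

*Proof.* At contact nodes $\Delta_hu^S\ge\Delta_h\psi$, so (2) gives $|\Delta_hu^S|\le C$ everywhere. Quadratic barriers on supporting lines give $|u^S|\le C\operatorname{dist}(\cdot,\partial\Omega)$. Thus $u^S$ is the $g_h$-potential of a bounded density plus a bounded discrete harmonic function, and the estimates follow from (3). Every limit lies above $\psi$, is a supersolution of the equation in (1), and solves that equation where $u>\psi$. This identifies the limit. ∎

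**Proposition 1.** *Started with cohesion active at every node, the PDAS algorithm of [6] terminates at the least discrete solution.*

*Proof.* It terminates at a discrete solution by [6, Theorem 2], whose proof uses only the M-matrix property and the monotonicity of $S\mapsto b_S$. Let $u$ be any discrete solution. If the cohesion force used in a step dominates that of $u$, then $u$ is a supersolution of the linear problem of that step. The new iterate is then at most $u$, so the next force again dominates that of $u$. The claim follows by induction. ∎

## 3. Localization of the problem

Fix a nondegenerate solution $u_0$ for an obstacle $\psi_0$, with front measure $\rho_0$. Choose $0<\tau_0<\delta/2$ so that $V=\{|w_0|<\tau_0\}\Subset\Omega$ and $\nabla w_0\ne0$ on $\bar V$. Put $V'=\{|w_0|<\tau_0/2\}$.

The trace map $H_0^1(\Omega)\to L^2(\rho_0)$ is compact. By exhaustion, (N2) therefore remains true with $O$ replaced by some smooth open set $O'\Subset O$, possibly empty. Let $G$ and $G_h$ be the Green functions of $\Omega\setminus\overline{O'}$ and $\Omega_h\setminus\overline{O'}$, the latter normalized like $g_h$. The maximum principle gives

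$$
0\le G_h(x,y)\le g_h(x-y)+C. \tag{4}
$$

By (3) and the convergence of the discrete Dirichlet problem [3], $G_h\to G$ uniformly on $\bar V\times\bar V$ away from the diagonal.

By (N2), the operator $\mathcal Kv=\kappa\int G(\cdot,y)v(y)\,d\rho_0(y)$ has norm less than one on $L^2(\rho_0)$. Hence $z=\sum_{i\ge0}\mathcal K^i1$ is continuous and satisfies $\mathcal Kz=z-1$. After smoothing we have a smooth function $z\ge1$ on $\bar\Omega$ with
$$\mathcal Kz\le q_0z\ \text{ on }\bar V,\qquad q_0<1.$$
Fix $q_0<q_1<q<1$. Distances between measures are taken in the bounded Lipschitz metric.

**Lemma 2.** *For every $C_1$ there is $\epsilon_1>0$ with the following property for small $h$. Let $m\ge0$ be a measure on the nodes of $V$ with $\operatorname{dist}(m,z\rho_0)\le\epsilon_1$ and $m(D_r)\le C_1r$ for all $r\ge r'$. Then*
$$\kappa\int_{|y-x|>r'}G_h(x,y)\,dm(y)\le q_1z(x)\qquad\text{for all nodes }x\in V.$$

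*Proof.* Split the kernel with a Lipschitz cutoff between the distances $r_0$ and $2r_0$. By (4) and summation over dyadic annuli, the near part is at most $CC_1r_0\ln(1/r_0)$. The far kernel converges uniformly to a Lipschitz kernel below $G$, so the far part is at most $q_0z+C(r_0)\epsilon_1+o(1)$. Choose $r_0$ first and then $\epsilon_1$. ∎

In each application the growth constant depends only on $w_0$ and $z$, so $C_1$ and $\epsilon_1$ are fixed from now on.

The first application concerns strips wider than the mesh. Let $v$ be a grid function with $|v-w_0|+|\nabla_hv-\nabla w_0|\le\epsilon_2$ on $V$, and let $h/\epsilon_2\le t\le\epsilon_2$. For either sign, let $\Sigma$ be the set of nodes in $V$ with $-Ch\le\pm v\le tz+Ch$. If $\epsilon_2$ is small, then

$$
h^2\#(\Sigma\cap D_r)\le C_1tr\quad(r\ge h),\qquad \kappa h^2\sum_{y\in\Sigma}G_h(\cdot,y)\le qtz\ \text{ on }V. \tag{5}
$$

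To see this, cover the front by small squares in each of which some $\partial_iw_0$ stays away from zero. Along grid lines in that direction, $v$ is monotone with increments $h(|\partial_iw_0|+O(\epsilon_2))$. Counting line by line gives the first bound. It also shows that $t^{-1}h^2\sum_\Sigma\delta_y\to z\rho_0$ as $\epsilon_2\to0$. Lemma 2 applies with $r'=h$, and the omitted part is $O(thL)$.

We also take $\epsilon_2$ so small that $\operatorname{dist}(z\rho',z\rho_0)\le\epsilon_1/2$ whenever $\rho'$ is the front measure of a function $2\epsilon_2$-close to $w_0$ in $C^1(V')$.

Let $U=\{|w_0|\le\tau z\}\Subset V'$. A node set is *admissible* if it agrees with $\{w_0>0\}$ outside $U$. A discrete solution is *local* if $\{w>0\}$ is admissible. Let $\mathcal B_i$ be the open $C^2$ ball of radius $i\epsilon_0$ about $\psi_0$.

**Lemma 3.** *Choose $\tau$, then $\epsilon_0$, then $h$ sufficiently small. Let $\psi,\psi'\in\mathcal B_6$, put $e=\|\psi-\psi'\|_\infty$, and let $S,S'$ be admissible.*

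(i) *We have $u^S>\psi$ in $V$, and*
$$
u^{S'}[\psi']-u^S[\psi]\le e+\kappa h^2\sum_yG_h(\cdot,y)(b_{S'}-b_S)^+(y). \tag{6}
$$
*On $V'$,*
$$
\begin{gathered}u^{S'}[\psi']-u^S[\psi]=\kappa h^2\sum_yg_h(\cdot-y)(b_{S'}-b_S)(y)+H,\\ |H|+|\nabla_hH|\le C\Big(e+h^2\sum|b_{S'}-b_S|\Big).\end{gathered} \tag{7}
$$

(ii) *We have $|w^S-w_0|\le\frac{1+q}2\tau z$ on $V$ and $|w^S-w_0|\le\tau_0/4$ everywhere. Thus $\Theta(S)$ is admissible, and a least local solution exists.*

(iii) *Local solutions $u,u'$ for $\psi,\psi'$ satisfy $|u-u'|\le C(e+h)$ and $|\nabla_h(u-u')|\le CL(e+h)$ on $V'$.*

(iv) *There is a nondegenerate solution $u_\psi$ for $\psi$ to which all local solutions for obstacles $\psi_h\to\psi$ in $C^2$ converge. Every discrete solution for $\psi$ within $\epsilon_0$ of $u_\psi$ is local. Every relaxed solution for $\psi$ within $\epsilon_0$ of $u_0$ equals $u_\psi$.*

*Proof.* By Lemma 1, $w^S\to w_0$ uniformly as $\tau,\epsilon_0,h\to0$, and the first difference quotients converge on $V$. We may therefore assume that $2\tau\le\epsilon_2$, that every $w^S$ qualifies as $v$ in (5), and that $|w^S-w_0|\le\tau_0/4$. In particular, there is no contact in $V$.

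(i) In a fixed neighborhood of $\overline{O'}$, the function $v=u^S-\psi\ge0$ is uniformly small, and $\Delta_hv\ge c>0$ where $v>0$. Suppose that $v(x)>0$ at a node $x\in\overline{O'}$. On a fixed small disc about $x$, the function $v-\frac c8|\cdot-x|^2$ then attains its positive maximum at the rim. This contradicts the smallness of $v$. So all nodes of $\overline{O'}$ are in contact.

For a common obstacle, $u^{S'}-u^S$ thus vanishes on $\overline{O'}$. Where it is positive, it satisfies $-\Delta_h(u^{S'}-u^S)\le\kappa(b_{S'}-b_S)$. The maximum principle and the Lipschitz dependence on the obstacle give (6).

The remainder $H$ is discrete harmonic in $V$. It has the stated bound at $\partial V$ by (4) and (6). The interior gradient estimate gives (7).

(ii) Compare $S$ with $\{w_0>0\}$ in both directions, using (6) and (5) with $v=w_0$ and $t=\tau$. This gives $|w^S-w_0|\le q\tau z+12\epsilon_0+o(1)$ on $V$. Iterating $\Theta$ from the smallest admissible set yields the least local solution.

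(iii) Let $t=\max_V|w-w'|/z\le2\tau$. The two cohesion forces differ only in the strips of (5) with $v=w$. If $t\ge h/\epsilon_2$, then (5) and (6) give $t\le qt+2e$. Hence $t\le C(e+h)$ in all cases. The gradient bound follows from (3), (7), and the first part of (5), by summing over $O(L)$ dyadic annuli.

(iv) Limits of local solutions are relaxed solutions with $b=1_{\{w_0>0\}}$ outside $U$. The preceding arguments apply to such relaxed solutions with integrals in place of sums, and (5) then has no lower restriction on $t$. Closeness to $w_0$ in $C^1(V)$ gives (N1). The inequality $t\le qt$ shows that there is only one such solution, which we call $u_\psi$.

Its front measure $\rho_\psi$ satisfies $\kappa\int G(\cdot,y)z(y)\,d\rho_\psi(y)\le qz$, by the continuous version of Lemma 2. Its set $O$ contains $O'$. Schur's test now gives (N2). The last two assertions follow from (ii), since $\epsilon_0$ is small compared with $\tau$. ∎

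## 4. Distribution of the nodes near the discrete front

Let $\phi\in C_c^\infty(\{|x|<1/2\})$ be radial and nonnegative, with $\int\phi^2=1$. Let $Z_0,Z_1,\dots$ be independent centered stationary Gaussian fields with covariance $K=\phi*\phi$. Given $\bar\psi\in C^2(\bar\Omega)$, $\sigma>0$, and $2<s<4$, put

$$
\psi=\bar\psi+\sum_{k\ge0}\eta_k,\qquad \eta_k(x)=a_kZ_k(x/r_k),\qquad a_k=\sigma2^{-k},\qquad r_k=2^{-k/s}. \tag{8}
$$

Covering $\Omega$ by squares of side $r_k$ gives

$$
\mathbb P\big(\|\eta_k\|_{C^i}>ta_kr_k^{-i}\big)\le Cr_k^{-2}e^{-ct^2}\qquad(0\le i\le3). \tag{9}
$$

Hence the series converges almost surely in $C^2$, and in $C^3$ if $s>3$. The obstacle does not depend on $h$.

Let $k_0$ and $n$ be the first indices with $a_{k_0}\le h^{1/2}$ and $a_n\le h^2L^{60}$. Then $n-k_0+1\le3L$. For $k_0\le k\le n$ put
$$\psi_k=\psi-\sum_{k<i\le n}\eta_i,\qquad M_k=a_k/h^2,$$
so that $\psi_n=\psi$. Let $\mathcal F_k$ be the $\sigma$-field generated by the layers present in $\psi_k$. When $\psi_k\in\mathcal B_2$, let $u_k$ be its least local solution, and put
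$$S_k=\{w_k>0\},\qquad W_k=\{|w_k|\le L^2a_k\}\subset U.$$
An event is *negligible* if its probability is $O(L^{-2})$.

### 4.1. Close pairs of nodes

**Lemma 4.** *For nodes $x\in U$ and $y$ with $0<d=|x-y|\le L^{-3}$, and for $A,A'>0$,*
$$\mathbb P\big(\psi_k\in\mathcal B_2,\ |w_k(x)|\le A,\ |w_k(y)-w_k(x)|\le A'\big)\le CL^{16}A\,(A+A'/d+h).$$

*Proof.* Choose a layer of index below $k_0$ whose length is $r_*\asymp L^{-2}$. Its amplitude is $a_*\ge cL^{-8}$. Let $\partial$ denote differentiation in the direction of $y-x$, and put
$$\Phi_1=K((\cdot-x)/r_*),\qquad \Phi_2=(\partial K)((\cdot-x)/r_*).$$
Gaussian regression on the value and the derivative at $x$ writes this layer as $\alpha_1\Phi_1+\alpha_2\Phi_2$ plus a remainder. The three parts are independent, and $\alpha_1,\alpha_2$ have standard deviations comparable to $a_*$.

Fix all randomness except $(\alpha_1,\alpha_2)$, and let $E\subset\mathbb R^2$ be the set on which the event occurs. It suffices to show that $|E|\le CA(A+A'/d+h)$.

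The function $\Phi_1$ is nonnegative and supported in $V$, where there is no contact. Lowering $\alpha_1$ therefore leaves every $u^S$ unchanged and enlarges $\Theta(S)$. So $u_k$ increases, and $w_k(x)$ increases by at least the change in $\alpha_1$. The sections of $E$ in the $\alpha_1$ direction thus have length at most $2A$.

Now take two points of $E$ whose coordinates differ by $\Delta_1,\Delta_2$, and put $\mu=|\Delta_1|+|\Delta_2|$. Since $\Phi_1$ is even and $\Phi_2$ is odd about $x$, changing just one coordinate keeps the obstacle in $\mathcal B_6$. The monotonicity above and Lemma 3(iii) give
$$|\Delta_1|\le2A+C(|\Delta_2|+h).$$

Next compare the increments from $x$ to $y$ at the two points. The increment of the obstacle changes by $\Delta_2\,\partial^2K(0)\,d/r_*+O(\mu d^2/r_*^2)$, and $\partial^2K(0)\neq0$. The increment of $u_k$ changes by at most $CLd(\mu+h)$, and that of $w_k$ by at most $2A'$. Hence
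$$|\Delta_2|\le C(A'/d+h)+C\mu/L.$$
The two inequalities give $\operatorname{diam}E\le C(A+A'/d+h)$, and Fubini's theorem completes the proof. ∎

Call $x\in W_k$ *regular* if $|w_k(y)-w_k(x)|>h^2L^2$ for all six neighbors $y$. By Lemma 1, $w_k$ is affine on the star of $x$ up to $O(h^2L)$. At a regular node, three consecutive neighbors are therefore lower and the other three are higher. Thus *a regular node is the highest vertex of exactly two triangles.*

Put $\nu=\frac13\min(\frac18,\frac4s-1)$ and consider the following property.

**(P$_k$)** The set $W_k$ contains at most $h^\nu M_k^2$ ordered pairs of distinct nodes at distance at most $r_k$, and at most $h^\nu M_k$ irregular nodes.

Apply Lemma 4 with $A=L^2a_k$ and $A'=2A$, and sum over pairs. On $\{\psi_k\in\mathcal B_2\}$, the expected number of close pairs is at most
$$CL^{20}M_k^2\,(r_k+hr_k^2/a_k)\le CL^{20}h^{3\nu}M_k^2.$$
Here we used $r_k\le Ch^{1/8}$ and $hr_k^2/a_k\le Ch^{4/s-1}$; this is where the restriction $s<4$ matters. With $A'=h^2L^2$, the expected number of irregular nodes is at most $CL^{20}h^{1/2}M_k$. By Markov's inequality, the event that $\psi_k\in\mathcal B_2$ and (P$_k$) fails for some $k$ is negligible.

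### 4.2. Equidistribution below the mesh size

Let $\tilde w$ be the tensor product cubic spline whose B-spline coefficients are the values of $w_{k_0}$. Its derivatives are averages of difference quotients. On $V'$ it is therefore $2\epsilon_2$-close to $w_0$ in $C^1$, differs from $w_{k_0}$ by $O(h)$, and satisfies $|\nabla^2\tilde w|\le CL$.

Let $\rho^h$ be the front measure of $\tilde w$. It is $\mathcal F_{k_0}$-measurable, and $\rho^h(D_r)\le Cr$. By Lemmas 1 and 3(iv), $\rho^h\to\rho_\psi$ weakly, almost surely on $\{\psi\in\mathcal B_1\}$.

Put $\ell=L^{-8}$ and $\theta=L^{-3}$. Take a smooth partition of unity $\{\chi_Q\}$ formed by lattice translates of one nonnegative function, with supports of diameter at most $\ell$, bounded overlap, and $|\nabla\chi_Q|\le C/\ell$. Define
$$\rho_Q=\int\chi_Q\,d\rho^h\le C\ell,\qquad \mu_k^Q(I)=h^2\sum_x\chi_Q(x)1_{\{w_k(x)\in I\}}.$$

**(E$_k$)** For every $Q$ and every interval $I\subset[-L^2a_k,L^2a_k]$ of length $\theta a_k$,
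$$\Big|\frac{\mu_k^Q(I)}{|I|}-\rho_Q\Big|\le(k-k_0+1)L^{-2}\ell.$$

The right-hand side never exceeds $3\ell/L$.

Let $\mathcal A_k\in\mathcal F_k$ be the event that, for all $k_0\le i\le k$, we have $\psi_i\in\mathcal B_2$, $\|\eta_i\|_\infty\le La_i$, (P$_i$), and (E$_i$). The first two conditions and Lemma 3(iii) place $W_k$ within $CL^2h^{1/2}$ of the curve $\{\tilde w=0\}$. So only $O(1/\ell)$ indices $Q$ matter, and only $O(r/\ell)$ of them matter in a disc of radius $r\ge\ell$.

**Lemma 5.** *Assume $\mathcal A_k$, and let $\psi'\in\mathcal B_6$.*

(i) *Let $L^{-2}a_k\le t\le L^{3/2}a_k$, and let $S$ differ from $S_k$ only where $|w_k|\le tz$. Then*
$$|u^S[\psi']-u_k|\le qtz+\|\psi'-\psi_k\|_\infty\ \text{ on }V,\qquad h^2\sum_{D_r}|b_S-b_{S_k}|\le Ctr\quad(r\ge\ell).$$

(ii) *If $\|\psi'-\psi_k\|_\infty\le La_k$, then every local solution for $\psi'$ satisfies $|w'-w_k|\le C_0La_kz$ on $V$, where $C_0=2/(1-q)$.*

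*Proof.* (i) Regard $h^2b_S$ as a measure on the nodes. Under rule (M), changing the state of a node adds or removes a mass $h^2$ on its star.

Under rule (T), each triangle that changes state accounts for a mass $h^2/2$. Assign it to a vertex $y$ at which $w_k$ is largest. If the triangle is newly released, then $-t(z(y)+Ch)\le w_k(y)\le0$. Otherwise $0<w_k(y)\le tz(y)$. A regular node receives at most two triangles.

Under both rules, $h^2(b_S-b_{S_k})^\pm$ is therefore dominated by $tm^\pm$ plus a remainder of mass at most $3h^\nu a_k$. Here $m^\pm$ places mass exactly $h^2/t$ on the star of each node of the corresponding strip.

Divide the range of the strip into intervals of length $\theta a_k\le t/L$. Then (E$_k$) gives
$$\int\chi_Q\,dm^\pm=\int\chi_Qz\,d\rho^h+O(\ell/L).$$
Hence $\operatorname{dist}(m^\pm,z\rho^h)=O(1/L)$, and $m^\pm(D_r)\le C_1r$ for $r\ge\ell$. This proves the second bound.

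Apply Lemma 2 with $r'=\ell$. Since $G_h\le CL$, the omitted disc and the remainder contribute at most $CL(t\ell+h^\nu a_k)=o(t)$. The first bound now follows from (6).

(ii) Put $t=\max_V|w'-w_k|/z$. We first note that $t\le CLa_k$. For $k=k_0$ this is Lemma 3(iii). For $k>k_0$ it follows from (ii) at level $k-1$, applied to both $\psi'$ and $\psi_k$. If $t\ge L^{-2}a_k$, part (i) now gives $t\le qt+2La_k$. ∎

**Lemma 6.** *The event $\{\psi\in\mathcal B_1\}\setminus\mathcal A_n$ is negligible.*

*Proof.* By (9) with $t=L$ and section 4.1, only the properties (E$_k$) remain to be checked.

For $k=k_0$, replacing the sum by an integral and using the coarea formula gives
$$\mu^Q_{k_0}(I)=\int_I\int_{\{\tilde w=t\}}\frac{\chi_Q}{|\nabla\tilde w|}\,ds\,dt+O(h).$$
By the divergence theorem, the inner integral has derivative $O(L+1/\ell)$ in $t$. Thus $\mu_{k_0}^Q(I)/|I|=\rho_Q+O(L^{10}h^{1/2})$, which implies (E$_{k_0}$).

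Now condition on $\mathcal F_k$ and assume $\mathcal A_k$. Consider the intervals $J\subset[-\frac34L^2a_k,\frac34L^2a_k]$ with endpoints in $L^{-6}a_k\mathbb Z$ and $|J|\le\theta a_k$. Put
$$Y(Q,J)=h^2\sum_{x\in W_k}\chi_Q(x)1_{\{w_k(x)-\eta_{k+1}(x)\in J\}}.$$

Every $\eta_{k+1}(x)$ has the same Gaussian density, whose total variation is $O(1/a_k)$. The mean of $Y$ is the integral over $J$ of this density convolved with $\mu_k^Q$ restricted to $[-L^2a_k,L^2a_k]$. Upper and lower Riemann sums of step $\theta a_k$, together with (E$_k$), give
$$\Big|\frac{\mathbb EY(Q,J)}{|J|}-\rho_Q\Big|\le(k-k_0+1)L^{-2}\ell+C\theta\ell.$$

Summands at distance greater than $r_k$ are independent, and $\#W_k\le CL^2M_k$. By (P$_k$),
$$\operatorname{Var}Y\le h^4\big(CL^2M_k+h^\nu M_k^2\big)\le CL^{-58}a_k^2.$$
There are $O(L^{19})$ relevant pairs $(Q,J)$. By Chebyshev's inequality, outside an event of probability $O(L^{-11})$ all of them satisfy
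$$|Y-\mathbb EY|\le L^{-14}a_k=L^{-3}\ell\,\theta a_k.$$

It remains to include the response of the membrane. Suppose that $\psi_{k+1}\in\mathcal B_2$ and $\|\eta_{k+1}\|_\infty\le La_{k+1}$. Write
$$w_{k+1}=w_k-\eta_{k+1}+v,\qquad v=u_{k+1}-u_k.$$
By Lemma 5, $|v|\le CLa_k$ on $V$, and $h^2|b_{S_{k+1}}-b_{S_k}|$ has mass at most $CLa_kr$ in discs of radius $r\ge\ell$.

We use (7) to bound the oscillation of $v$ on $\operatorname{supp}\chi_Q$. Sources within distance $4\ell$ contribute at most $CL^2a_k\ell$. The term $H$ and each of the $O(\ln L)$ dyadic annuli beyond that distance contribute at most $CLa_k\ell$. So $v$ is constant on $\operatorname{supp}\chi_Q$ up to $O(L^{-6}a_k)$.

Let $I$ be an interval as in (E$_{k+1}$). All nodes with $w_{k+1}\in I$ lie in $W_k$. Whatever the value of the constant just found, there are intervals $J^\pm$ in our family with $|J^\pm|=|I|(1+O(L^{-3}))$ and
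$$Y(Q,J^-)\le\mu_{k+1}^Q(I)\le Y(Q,J^+).$$
The error in (E$_k$) thus grows by $O(L^{-3}\ell)$, which is less than $L^{-2}\ell$. This proves (E$_{k+1}$). The failure probabilities sum to $O(L^{-10})$. ∎

### 4.3. The last layer

For nodes with $w_n(x)\le0$, define the rescaled distance to the threshold $T_x=-w_n(x)/h^2$.

**Proposition 2.** *Let $h=2^{-j}$. Almost surely on $\{\psi\in\mathcal B_1\}$, the event $\mathcal A_n$ and statements* (a) *and* (b) *hold for all small $h$, and* (c) *holds.*

(a) *For $1\le M\le L^{-3/2}M_n$ and $r\ge\ell$, each disc $D_r$ contains at most $C(Mr+L^{1/2})$ nodes with $T_x\le M$. Here $C$ depends only on $w_0$.*

(b) *Distinct nodes with $T_x\le L^{5/2}$ are more than $2\ell$ apart.*

(c) *For each $\varphi\in C_c(\mathbb R^2\times[0,\infty))$, uniformly for $L\le M\le L^{-2}M_n$,*
$$\frac1M\sum_x\varphi(x,T_x/M)\to\iint\varphi(x,t)\,d\rho_\psi(x)\,dt.$$

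*Furthermore, for every event $\mathcal E\subset\{\psi\in\mathcal B_1\}$ determined by $\psi$ and every $t>0$,*
$$
\mathbb P\big(\mathcal E\cap\{\rho_\psi(\mathbb R^2)\min_xT_x>t\}\big)\to e^{-t}\,\mathbb P(\mathcal E). \tag{10}
$$

*Proof.* There are four steps.

(i) *Reduction to independent thresholds.* On $\mathcal A_{n-1}$ put
$$W=\{|w_{n-1}|\le C_0La_{n-1}z\}.$$
It has $O(L^{62})$ nodes. They are more than $r_n$ apart, because $h^\nu M_{n-1}^2<1$. Let $\mathcal G$ be generated by $\mathcal F_{n-1}$ and the restriction of $\eta_n$ to $\bar\Omega\setminus V$. Given $\mathcal G$, the variables $\xi_x=\eta_n(x)$, $x\in W$, are independent with law $N(0,a_n^2)$.

For $B\subset W$, let $\hat u^B$ solve (2) for $S=(S_{n-1}\setminus W)\cup B$, with the constraint $u\ge\psi$ dropped in $V$. Then
$$F_x(B)=\hat u^B(x)-\psi_{n-1}(x)-\delta$$
is $\mathcal G$-measurable and increasing in $B$. Let $B^*$ be the least fixed point of the map $B\mapsto\{x\in W:\xi_x<F_x(B)\}$.

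On $\mathcal A_n$ the dropped constraint is inactive. By Lemma 5(ii), every local solution agrees in sign with $w_{n-1}$ outside $W$. By Lemma 5(i), for every $B\subset W$ the corresponding set $S$ satisfies
$$|w^S-w_{n-1}|\le C_0La_{n-1}z-La_{n-1}\quad\text{on }V.$$
So the fixed points correspond exactly to the local solutions, and $B^*=S_n\cap W$. The same estimate shows that $W$ contains all nodes with $|w_n|\le a_n$, and that $|F_x(B)|\le CLa_n$ for all $x$ and $B$. This last bound defines an event in $\mathcal G$, to which we restrict.

(ii) *Conditional independence.* By monotonicity, $B^*=B$ holds exactly when two conditions are met:

- the iteration from $\emptyset$, run within $B$, exhausts $B$;
- $\xi_x\ge F_x(B)$ for every $x\in W\setminus B$.

The first condition involves only the $\xi_x$ with $x\in B$. Let $\mathcal G'$ be generated by $\mathcal G$ and $B^*$. Given $\mathcal G'$, the variables $(\xi_x-F_x(B^*))/h^2$, $x\in W\setminus B^*$, are therefore independent Gaussians, each conditioned to be nonnegative. On $\mathcal A_n$ they equal $T_x$, and we use the same symbol for them.

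Let $\lambda_x$ be the conditional density of $T_x$ at zero. Since $|F_x|\le CLa_n$, this density equals $\lambda_x(1+O(L^{-1/2}))$ throughout $[0,2L^{-3/2}M_n]$. In particular, $\lambda_x\le L^{-58}$.

(iii) *Identification of the intensity.* The sum $\sum_x\chi_Q(x)1_{\{T_x\le\theta M_n\}}$ has conditional variance $O(L^{62})$. Outside a negligible event it is thus within $L^{40}$ of its conditional mean for every $Q$. On $\mathcal A_n$ it equals $\theta M_n(\rho_Q+O(\ell/L))$ by (E$_n$), and $\theta M_n\ell/L\asymp L^{48}$. Therefore
$$
\sum_x\chi_Q(x)\lambda_x=\rho_Q+O(\ell L^{-1/2})\quad\text{for all }Q. \tag{11}
$$
This is an event in $\mathcal G'$, and it contains $\{\psi\in\mathcal B_1\}$ up to a negligible event. It implies $\sum_{D_r}\lambda_x\le Cr$ for $r\ge\ell$, and $\operatorname{dist}(\sum\lambda_x\delta_x,\rho^h)=O(L^{-1/2})$.

(iv) *Conclusions.* Condition on $\mathcal G'$ and assume (11). In (a), the count has mean at most $CMr$, so Chernoff's bound gives a failure probability of at most $e^{-L^{1/2}}$. It suffices to check dyadic $M$ and $r$ and a net of discs, which makes $L^{O(1)}$ cases.

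In (b), the expected number of offending pairs is at most $CL^5\ell=CL^{-3}$.

In (c), the mean of the left-hand side is $\iint\varphi\,d\rho^hdt+o(1)$. By Bernstein's inequality, a deviation of fixed size has probability at most $2e^{-cL}$. It suffices to check integer $M$ and a countable dense family of test functions.

Since $L=j\ln2$, all these failure probabilities are summable in $j$. The Borel–Cantelli lemma gives the almost sure assertions.

Finally, on the event (11), independence gives
$$\mathbb P\big(\rho^h(\mathbb R^2)\min T_x>t\mid\mathcal G'\big)=\prod_x\Big(1-\frac{(1+o(1))\,t\lambda_x}{\rho^h(\mathbb R^2)}\Big)=e^{-t}+o(1).$$
The fields $Z_0,\dots,Z_{k_0}$ are $\mathcal G'$-measurable, and $k_0\to\infty$. So $\mathcal E$ differs from an event of $\mathcal G'$ by probability $o(1)$. Together with $\rho^h\to\rho_\psi$, this proves (10). ∎

## 5. The number of discrete solutions

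Fix an outcome for which the almost sure assertions of Proposition 2 hold. The rest of the argument is deterministic.

By (P$_n$), the nodes of $W_n$ are regular and pairwise nonadjacent. Under either rule, releasing a node of $W_n\setminus S_n$ therefore adds exactly the mass $h^2$ on its star, whatever the states of the other nodes of $W_n$. For $B\subset W_n\setminus S_n$ put
$$v^B=h^{-2}\big(u^{S_n\cup B}-u_n\big)\ge0.$$

**Lemma 7.** *There is a constant $\Lambda$ such that, with $X=\{x:T_x\le\Lambda Lz(x)\}$, the local solutions are exactly the functions $u^{S_n\cup B}$ with*
$$
B=\{x\in X:\ T_x<v^B(x)\}. \tag{12}
$$
*Moreover, $v^B\le L(\Lambda z-\kappa)$ on $V$ for every $B\subset X$.*

*Proof.* Let $L\le M\le L^{-2}M_n$ and $B\subset\{T_x\le Mz(x)\}$. We claim that
$$
v^B\le qMz+C_2L\quad\text{on }V. \tag{13}
$$
By monotonicity we may take $B$ maximal. Let $m$ be the added mass divided by $Mh^2$. By Proposition 2(a) and (c), Lemma 2 applies to $m$ with $r'=L^{-1/2}$.

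We estimate the omitted part of the potential of $m$ at a node $x$. The annulus $\ell/2<|y-x|\le L^{-1/2}$ contributes $O(L^{-1/2}\ln L)$, by (4) and (a). If $M\ge L^2$, the inner disc contributes $O(L\ell+L^{3/2}/M)=o(1)$, again by (a). If $M\le L^2$, the inner disc meets at most one of the stars by (b), and it contributes $O(L/M)$. Now (6) gives (13).

Let $u$ be a local solution, and put $M=h^{-2}\max_V(u-u_n)/z\ge0$. Lemma 5(ii) gives $M\le C_0LM_n$. If $M\ge L^{-2}M_n$, then Lemma 5(i) gives $M\le qM$, which is impossible. By (13), either $M\le L$ or $M\le qM+C_2L$.

Take $\Lambda=1+(C_2+\kappa)/(1-q)$. Then $M\le\Lambda L$, so $u=u^{S_n\cup B}$ for a set $B$ satisfying (12).

Conversely, (13) with $M=\Lambda L$ gives the last assertion of the lemma. Releasing a subset of $X$ therefore changes no sign outside $X$, and (12) is sufficient. ∎

For $B\subset X$ and $x\in X$, put $\varphi_B(x)=v^{B\setminus\{x\}}(x)/L$. This measures the lift at $x$ caused by the other nodes. By (3) and (7),
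$$
\frac{v^{B\cup\{x\}}(x)}{L}=\varphi_B(x)+\frac\kappa{2\pi}+O(1/L). \tag{14}
$$

**Lemma 8.** *For each $\epsilon>0$ there is a finite family $\mathcal P_\epsilon$ of continuous functions $\varphi$ on $U$, independent of $h$ and with $0\le\varphi\le\Lambda z-\kappa$, such that for small $h$ every $\varphi_B$ is within $\epsilon$ on $X$ of a member of $\mathcal P_\epsilon$.*

*Proof.* We have $\#X\le CL$. By (3), (7), (14), and Proposition 2(b),
$$\varphi_B(x)=\frac{\kappa}{2\pi L}\sum_{y\in B\setminus\{x\}}\ln\frac1{|x-y|}+H_B(x)+O(1/L),$$
where the functions $H_B$ are uniformly bounded and uniformly Lipschitz.

Replace $|x-y|$ by $\max(|x-y|,r)$ and sum over all of $B$. By Proposition 2(a) and (b), the error is at most $Cr\ln(1/r)+o(1)$. For fixed $r$, the resulting functions lie in a fixed bounded set of Lipschitz functions. The Arzelà–Ascoli theorem provides a finite net. By Lemma 7, its members may be truncated to the stated range. ∎

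We can now prove (PL).

**Theorem 1.** *Let $\Omega\subset\mathbb R^2$ be bounded and convex, let $f\in C(\bar\Omega)$, and let $\psi$ be given by (8) with any $\bar\psi\in C^2(\bar\Omega)$, $\sigma>0$, and $2<s<4$. Use rule* (T) *or* (M) *with $h=2^{-j}$. Almost surely, the following holds for every nondegenerate solution $u$ of* (GCP) *and every sufficiently small $\varrho>0$.*

*The set $\mathcal N_h$ of discrete solutions within $\varrho$ of $u$ in the maximum norm satisfies*
$$\lim_{h\to0}\frac{\log_2\#\mathcal N_h}{\ln(1/h)}=\beta=\frac{\kappa}{2\pi}\int_\Gamma\frac{ds}{|\nabla(u-\psi)|}.$$
*For small $h$, its diameter in the maximum norm lies between two positive multiples of $h^2\ln(1/h)$. If $u$ is the only relaxed solution, then $\mathcal N_h$ contains all discrete solutions for small $h$.*

*Proof.* Nondegenerate pairs $(\psi,u)$ form a subset of the separable space $C^2(\bar\Omega)\times C(\bar\Omega)$. Countably many of the neighborhoods $\mathcal B_1\times\{\|u-u_0\|_\infty<\epsilon_0\}$ from section 3 cover this subset, so it suffices to work in one of them. By Lemma 3(iv), $u=u_\psi$, and $\mathcal N_h$ is the set of local solutions for small $h$. We must count the sets $B$ that satisfy (12).

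*Upper bound.* Let $B$ satisfy (12), and let $\varphi\in\mathcal P_\epsilon$ approximate $\varphi_B$. By (14), $B$ contains every $x\in X$ with $T_x/L<\varphi(x)-\epsilon$. It contains no $x$ with $T_x/L>\varphi(x)+\kappa/2\pi+2\epsilon$. By Proposition 2(c) with $M=L$, at most $(\beta+C\epsilon)L$ nodes are left undecided. Hence
$$\#\mathcal N_h\le\#\mathcal P_\epsilon\cdot2^{(\beta+C\epsilon)L}.$$

*Lower bound.* For each subset $\omega\subset X$ define
$$\Theta_\omega(B)=\{x\in X:T_x<v^{B\setminus\{x\}}(x)\}\cup\{x\in\omega:T_x<v^{B\cup\{x\}}(x)\}.$$
This map is increasing in $B$, so it has a fixed point [16]. Every fixed point $B$ satisfies (12). Indeed, $x\in B$ implies $T_x<v^{B\cup\{x\}}(x)=v^B(x)$, and $x\in X\setminus B$ implies $T_x\ge v^{B\setminus\{x\}}(x)=v^B(x)$.

A fixed point $B$ also agrees with $\omega$ on the set
$$P(B)=\{x\in X:\ v^{B\setminus\{x\}}(x)\le T_x<v^{B\cup\{x\}}(x)\}.$$
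Thus a given $B$ arises from at most the fraction $2^{-\#P(B)}$ of all subsets $\omega$. Since every $\omega$ produces some $B$,
$$\sum_{B\text{ satisfying (12)}}2^{-\#P(B)}\ge1.$$

Let $\varphi\in\mathcal P_\epsilon$ approximate $\varphi_B$. Every node with
$$\varphi(x)+\epsilon\le T_x/L\le\varphi(x)+\frac\kappa{2\pi}-2\epsilon$$
belongs to $X$, because $\varphi\le\Lambda z-\kappa$. By (14) it belongs to $P(B)$. Proposition 2(c) and the finiteness of $\mathcal P_\epsilon$ give $\#P(B)\ge(\beta-C\epsilon)L$ uniformly in $B$. Hence $\#\mathcal N_h\ge2^{(\beta-C\epsilon)L}$. Letting $\epsilon\to0$ proves the limit.

*Diameter.* Lemma 7 gives $v^B\le CL$ on $V$. The same bound holds outside $V$ by (4), (6), and $\#X\le CL$. By the lower bound just proved, some nonempty $B$ satisfies (12). At its nodes, (14) gives $v^B\ge(\kappa/2\pi-o(1))L$.

The last assertion follows from Lemma 1. ∎

## 6. The regularization threshold and an example

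### 6.1. Comparison with the regularized formulation

The regularization in [6, (16)] lowers the cohesion force exactly where $-\delta\varepsilon<w\le0$. Let $u_h^\star$ be the PDAS solution of Proposition 1. Its nodal cohesion forces are unaffected by the regularization precisely when $\varepsilon$ is at most
$$\varepsilon^\star(h)=\delta^{-1}\min\{|w_h^\star(x)|:\ w_h^\star(x)\le0\}.$$
Under rule (M), $u_h^\star$ solves the regularized system [6, (54)] for $\varepsilon\le\varepsilon^\star(h)$. It fails to do so for larger $\varepsilon$ if the minimizing node is out of contact, as it is for small $h$ in the next theorem.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal E$ be an event of positive probability, determined by $\psi$, on which the least relaxed solution is nondegenerate. Let $\beta$ be the constant of that solution. Then, for every $t>0$,*
$$\lim_{h\to0}\mathbb P\Big(\varepsilon^\star(h)>\frac{\kappa\,h^2}{2\pi\beta\delta}\,t\ \Big|\ \mathcal E\Big)=e^{-t}.$$

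*Proof.* Split $\mathcal E$ into countably many events according to the covering used for Theorem 1. On each of them the least relaxed solution is $u_\psi$. By Proposition 1, $u_h^\star\le u_n$, and $u_n\to u_\psi$. By Lemma 1, every limit of $u_h^\star$ is a relaxed solution and so lies above $u_\psi$. Hence $u_h^\star\to u_\psi$. For small $h$ it is therefore local, and it equals $u_n$. Thus $\delta\varepsilon^\star(h)=h^2\min T_x$, and (10) applies with $\rho_\psi(\mathbb R^2)=2\pi\beta/\kappa$. ∎

### 6.2. Unique solutions with arbitrarily large exponent

**Proposition 3.** *Let $\Omega$ be the disc of radius $R$, with $f\equiv-p<0$ and $\psi\equiv-\Psi<-\delta$. For large $R$ there is exactly one relaxed solution. It is nondegenerate, and*
$$\beta\sim\frac{\kappa R}{\sqrt{2\delta(p+\kappa)}}\qquad(R\to\infty).$$
*For each such $R$, uniqueness and nondegeneracy persist under small $C^2$ perturbations of $\psi$.*

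*Proof.* The least and greatest relaxed solutions are radial. For either one, the gap $v=u+\Psi$ is subharmonic, and $\Delta v\ge p$ where $v>0$. So $v$ vanishes on a disc of radius $a\ge R-2\sqrt{\Psi/p}$ and increases strictly outside it. Therefore $v$ equals
$$v_a(r)=\int_a^r\big(p+\kappa1_{\{t<c\}}\big)\,t\ln\frac rt\,dt\qquad(r\ge a),$$
where $c=c(a)$ is defined by $v_a(c)=\delta$. As $a\to\infty$, we have $c-a\to\sqrt{2\delta/(p+\kappa)}$.

Differentiation with respect to $a$ gives
$$c'=\frac{2ac\ln(c/a)}{c^2-a^2}\le1,\qquad \zeta:=-\partial_av_a=(p+\kappa)\,a\ln\frac ra-\kappa cc'\ln^+\frac rc.$$
For large $a$ we have $\kappa c\le(p+\kappa)a$, and hence $\zeta>0$ for $r>a$. The condition $v_a(R)=\Psi$ thus determines $a$, which proves uniqueness. Condition (N1) is clear.

On the annulus $a<r<R$ we have $-\Delta\zeta=\kappa\zeta\rho$, and $\zeta(a)=0$. Let $\varphi\ge0$ be a first Dirichlet eigenfunction of $-\Delta\varphi=\lambda\kappa\varphi\rho$ on this annulus. Green's formula gives
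$$(\lambda-1)\,\kappa\int\varphi\zeta\,d\rho=-\int_{r=R}\zeta\,\partial_r\varphi\,ds>0.$$
So $\lambda>1$, which is (N2). The asymptotic formula follows from
$$\beta=\frac{\kappa c}{v_a'(c)}=\frac{2\kappa c^2}{(p+\kappa)(c^2-a^2)}.$$

By compactness, all relaxed solutions for nearby obstacles are close to this one. Lemma 3(iv) then gives the last assertion. ∎

Take this obstacle as $\bar\psi$, with $R$ large and then $\sigma$ small. With probability close to one, the continuous problem has a single solution, while the number of discrete solutions eventually exceeds any prescribed power of $1/h$.

Theorems 1 and 2 make no assertion about an individual prescribed obstacle, such as the symmetric benchmark of [6]. The proof uses uniform meshes, the stability condition (N2), and the bound $s<4$ on the smoothness of the perturbation. We do not know whether (PL) holds without these restrictions.
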